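# The Exact Approximation Threshold of Ky Fan $p$-$k$ Fractional Regularization under General Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Zhang, Wang, Zhao and Huang proposed to recover tensors of low tubal rank by minimizing the ratio of the tensor nuclear norm to the tensor Ky Fan $p$-$k$ norm (TNPK). This paper determines how small a polynomial-time algorithm can make this ratio, in the worst case over general linear measurements of an $n\times n\times n_3$ tensor. Suppose that the measurements have a solution of tubal rank at most $r$. For all fixed $n,r,p,k$, we identify a Gaussian constant $\Gamma$ such that a randomized polynomial-time algorithm reaches any level above $\Gamma$, while every level below $\Gamma$ is NP-hard to reach. For fixed $r,p,k$ and $n\to\infty$, we prove that $\Gamma=(\frac{4}{3\pi}+o(1))\,n/k^{1/p}$, which is the ratio of pure Gaussian noise. For real $2\times2$ slices and $r=k=1$, we prove that $\Gamma=\sqrt2$. If the solution is only approximately of low rank, the threshold rises to the trivial bound $n/k^{1/p}$.

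## I. Introduction

Color images, spectral images and videos are stored as third-order tensors, and they often have to be reconstructed from incomplete linear measurements. A standard prior for this task is low tubal rank, the notion of rank attached to the tensor singular value decomposition (t-SVD) [2]. Its usual convex surrogate is the tensor nuclear norm (TNN) [3]. Since the TNN depends on the scale of the data and the rank does not, ratios of norms have been proposed in its place [4]. Fan et al. [1] introduced a two-parameter family of such ratios, together with the recovery model

$$\min_{\mathcal X}\ \|\mathcal X\|_{\rm TNPK}:=\frac{\|\mathcal X\|_*}{\|\mathcal X\|_{p,k}}\quad\text{s.t.}\quad F(\mathcal X)=\mathcal T,\tag{1}$$

where $F$ is linear and $\mathcal T\ne0$.

For $p=1$, they prove that a feasible tensor of tubal rank $r\ge k$ is a local minimizer when $F$ has a null space property (NSP). For entrywise sampling they also give an alternating direction method, started at the TNN solution, whose analysis concerns stationary points. Neither result says how small a value of (1) can be computed. Moreover, their NSP already forces TNN minimization to return the low-rank tensor, by [1, Lemma A.1]. Any gain from the ratio must therefore come from measurements that violate the NSP.

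This motivates us to drop the NSP and keep only the existence of a low-rank solution. On $n\times n\times n_3$ tensors the ratio lies between $1$ and $n/k^{1/p}$, and tubal rank one gives the value $1$. We find the exact point in this range at which efficient computation stops. The main contributions are as follows.

- For every fixed slice size, we give matching upper and lower bounds on the value that can be guaranteed in polynomial time when a solution of tubal rank at most $r$ exists, assuming $\mathrm{NP}\ne\mathrm{RP}$. The upper bound comes from a semidefinite program with Gaussian rounding.
- For fixed $r,p,k$, we evaluate this threshold as $(\frac4{3\pi}+o(1))\,n/k^{1/p}$. Thus, even when a tubal-rank-one solution exists, it is NP-hard to find a feasible tensor whose ratio is a constant factor below that of Gaussian noise. The TNN solution can be a strict local minimizer that misses the threshold by a factor approaching $3\pi/4$.
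- Without an exactly low-rank solution, we show that improving on the trivial approximation factor $n/k^{1/p}$ is NP-hard. It is also NP-hard to distinguish a nearly optimal NSP constant from an arbitrarily large one.

These are worst-case results for the general model (1), in which the recovery theorem of [1] is stated. For entrywise sampling, the optimal value is trivial (Remark IV.1).

Section II discusses earlier work, and Section III fixes the notation. Section IV states the thresholds and derives the lower bounds. Section V gives the algorithm. Section VI treats two examples, and Section VII concludes. The longer proofs are in the appendices.

## II. Related Work

### A. Complexity of fractional regularization

Tao, Zhang and Zhao [5] proved that exact $\ell_1/\ell_2$ minimization is strongly NP-hard. Bhattiprolu [6] proved almost polynomial inapproximability of this ratio over a subspace, assuming that NP is not contained in randomized quasipolynomial time. Guruswami, Ren and Tang [7] proved that it is hard to find a matrix of small rank in a subspace containing a rank-one matrix. Their result concerns exact rank and does not control singular values. Tillmann and Pfetsch [8] proved that computing the null space constant for vectors is NP-hard. We know of no earlier matching upper and lower bounds for a fractional regularizer.

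### B. Tight hardness and Gaussian matrices

Guruswami, Raghavendra, Saket and Wu [10] and Briët, Regev and Saket [11] obtained tight hardness for geometric problems by encoding Khot's smooth Label Cover [9] as a linear subspace. We use their encoding, their two-threshold decoding of labels, and their idea of a central limit gadget.

The analysis in [11] normalizes by a Euclidean norm, under which vectors supported on few vertices contribute negligibly. Both norms in (1) add up over the slices, so such vectors cannot be ignored here. We control them by combining the analytic parallel repetition of Dinur and Steurer [12] with an integration over all scales.

Our algorithm uses sum-of-squares relaxations in the manner of [13]. Its analysis relies on the comparison between Gaussian and free matrices due to Bandeira, Boedihardjo and van Handel [14]. It also adapts the Alon–Boppana test vector [15] and the variational functional of Ajanki, Erdős and Krüger [16].

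## III. Notations and Preliminaries

Tensors lie in $\mathbb R^{n\times n\times n_3}$ with $n\ge2$, and $1\le r,k\le n$, $1\le p\le\infty$. The transform $L$ acts along the third mode and satisfies $L^*L=\ell I$. It is either real, in which case we put $\mathbb K=\mathbb R$, or the discrete Fourier transform (DFT), in which case $\mathbb K=\mathbb C$. This covers the three transforms used in [1]. The frontal slices of $L(\mathcal X)$ are $\bar X^{(i)}\in\mathbb K^{n\times n}$, and the tubal rank is their largest rank.

For a matrix $A$, $\sigma(A)$ is the nonincreasing vector of singular values, $\|A\|$ is the largest one, and $\|A\|_{(k)}$ is the sum of the $k$ largest. We write $\operatorname{Tr}$ for the trace, $\operatorname{tr}$ for the normalized trace, and $E_{ij}$ for the matrix units. For a nonzero vector $x$, put $\hat x=x/\|x\|_1$.

**Definition III.1 (TNPK [1]).** The singular value vector of $\mathcal X$ is $\sigma(\mathcal X)=\ell^{-1}\sum_i\sigma(\bar X^{(i)})$. Its $\ell_1$ norm is $\|\mathcal X\|_*$, and the $\ell_p$ norm of its first $k$ entries is $\|\mathcal X\|_{p,k}$. Thus

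$$\|\mathcal X\|_{\rm TNPK}=R_{p,k}(\sigma(\mathcal X)),\qquad R_{p,k}(x)=\frac{\|x\|_1}{\|(x_1,\dots,x_k)\|_p}.$$

For $n_3>1$, the norm $\|\mathcal X\|_{2,n}$ generally differs from the Frobenius norm, and our results concern the former. On nonzero, nonnegative, nonincreasing vectors, $R_{p,k}(x)$ is a Lipschitz function of $\hat x$. Hölder's inequality gives

$$1\le R_{p,k}\le k^{1-1/p}R_{1,k}\le n/k^{1/p}.\tag{2}$$

**Definition III.2 (instances).** An *instance* is a consistent system $F(\mathcal X)=\mathcal T\ne0$, given by rational linear equations in the real and imaginary parts of the entries of $L(\mathcal X)$. The span of its feasible set is $\mathbb U=\{\mathcal X:F(\mathcal X)\in\mathbb R\mathcal T\}$. The instance is *$r$-solvable* if some feasible tensor has tubal rank at most $r$.

**Definition III.3 (levels).** A randomized algorithm *reaches* the level $\lambda$ if, on every $r$-solvable instance, it returns a feasible tensor of ratio at most $\lambda$ with probability at least $2/3$. The level $\lambda$ is *NP-hard* if there are a constant $\lambda'>\lambda$ and a polynomial-time map from 3-CNF formulas to instances such that:

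- satisfiable formulas give $r$-solvable instances;
- unsatisfiable formulas give instances in which every feasible tensor has ratio at least $\lambda'$.

Reaching an NP-hard level in polynomial time would imply $\mathrm{NP}=\mathrm{RP}$.

**Definition III.4 (Gaussian series).** A *Gaussian series* is a random matrix $G=\sum_{s=1}^m g_sA_s$, with $A_s\in\mathbb K^{n\times n}$ and independent real standard normal variables $g_s$. It is an *$r$-series* if every $A_s$ has rank at most $r$.

We use the following moment comparison, valid for every centered Gaussian vector $Z$ and every norm, with $C_j$ depending only on $j$ [17]:

$$\mathbb E\|Z\|^j\le C_j(\mathbb E\|Z\|)^j.\tag{3}$$

## IV. The Approximation Threshold of TNPK Minimization

### A. Exactly low-rank solutions

Define

$$\Gamma=\Gamma_{\mathbb K}(n,r,p,k)=\sup R_{p,k}\Big(\sum_a\mathbb E\,\sigma(G_a)\Big),$$

where the supremum runs over all nonempty finite families of nonzero $r$-series.

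**Theorem IV.1 (exact threshold).** Fix $n,r,p,k$ and $\varepsilon>0$, and let $n_3$ be part of the input.

(I) The level $\Gamma-\varepsilon$ is NP-hard.

(II) A randomized polynomial-time algorithm reaches the level $\Gamma+\varepsilon$.

**Theorem IV.2 (value of the threshold).** Fix $r,p,k$. For either field $\mathbb K$,

$$\Gamma=\Big(\frac4{3\pi}+o(1)\Big)\frac n{k^{1/p}}\qquad(n\to\infty).$$

Moreover, for each $\varepsilon>0$, a single randomized algorithm reaches the level $(\frac4{3\pi}+\varepsilon)n/k^{1/p}$ for all sufficiently large $n$, in time polynomial in $n$, $n_3$ and the input length.

The upper bounds are proved in Section V. The hardness results all come from the following construction, which is proved in Appendix A.

**Proposition IV.1 (prescribed singular values).** Fix $\varepsilon>0$ and finitely many nonzero Gaussian series $G_a=\sum_{s=1}^m g_sA_{a,s}$, with rational coefficients of any rank. Put $\gamma=\sum_a\mathbb E\sigma(G_a)$. There is a polynomial-time map from 3-CNF formulas to instances with the following properties.

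(I) If the formula is satisfiable, some feasible $\mathcal X$ has tubal rank $\max_{a,s}\operatorname{rank}A_{a,s}$, and $\sigma(\mathcal X)$ is proportional to $\sum_{a,s}\sigma(A_{a,s})$.

(II) Otherwise, every nonzero $\mathcal X\in\mathbb U$ satisfies $\|\hat\sigma(\mathcal X)-\hat\gamma\|_1\le\varepsilon$.

*Proof of Theorem IV.1(I).* Choose $r$-series with $R_{p,k}(\gamma)>\Gamma-\varepsilon/2$. Rational matrices of rank at most $r$ are dense among all such matrices, so the coefficients may be taken rational. Padding with zero coefficients gives the series a common length. Apply Proposition IV.1 with an accuracy so small that (II) forces every ratio above $\Gamma-\varepsilon/2$. ∎

*Proof of the lower bound in Theorem IV.2.* The matrix $G=\sum_{i,j}g_{ij}E_{ij}$ is a $1$-series. The quarter-circle law gives $\mathbb E\|G\|_*=(\frac8{3\pi}+o(1))n^{3/2}$, while $\mathbb E\|G\|\le2\sqrt n$ [18]. Hence $R_{p,k}(\mathbb E\sigma(G))\ge(\frac4{3\pi}-o(1))n/k^{1/p}$. This bound holds uniformly in $r,p,k$. ∎

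### B. Approximately low-rank solutions

An arbitrarily small spectral tail changes the answer.

**Theorem IV.3 (the trivial factor is optimal).** Fix $n\ge2$ and a sufficiently small $\varepsilon>0$. It is NP-hard to distinguish the following cases.

(I) Some feasible $\mathcal X$ has $\|\hat\sigma(\mathcal X)-(1,0,\dots,0)\|_1\le\varepsilon$.

(II) Every nonzero $\mathcal X\in\mathbb U$ has $\|\hat\sigma(\mathcal X)-(1/n,\dots,1/n)\|_1\le\varepsilon$.

Consequently, approximating the optimal value of (1) within any fixed factor in $[1,n/k^{1/p})$ is NP-hard.

*Proof.* Take one series with $m=N^4$, $A_1=N^3I$ and $A_2=\dots=A_m=E_{11}$. Then

$$\sum_s\sigma(A_s)=N^3(1,\dots,1)+(N^4-1)(1,0,\dots,0),$$

whose normalization tends to $(1,0,\dots,0)$ as $N\to\infty$. On the other hand, $G/N^3\to g_1I$ in mean square, so $\hat\gamma\to(1/n,\dots,1/n)$. Apply Proposition IV.1 with $N$ large. The two limiting vectors have ratios $1$ and $n/k^{1/p}$. ∎

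For $r<n$ and noninjective $F$, the NSP constant of order $r$ is

$$s_r(F)=\sup_{\mathcal W\in\ker F\setminus\{0\}}\frac{\sum_{j\le r}\sigma_j(\mathcal W)}{\sum_{j>r}\sigma_j(\mathcal W)}\ \ge\ \frac r{n-r}.$$

**Corollary IV.1 (NSP constant).** For fixed $r<n$ and sufficiently small $\varepsilon>0$, it is NP-hard to distinguish $s_r(F)\ge1/\varepsilon$ from $s_r(F)\le r/(n-r)+\varepsilon$.

*Proof.* Take an operator whose kernel is the space $\mathbb U$ of Theorem IV.3. ∎

The recovery theorem of [1] requires $s_r(F)<\|\mathcal X\|_{1,k}/(\|\mathcal X\|_*+\|\mathcal X\|_{1,k})$. For tubal rank $r\ge k$, the right side lies in $[k/(r+k),1/2]$. So for $n>2r+r^2/k$, it is NP-hard to tell whether this hypothesis holds for all tensors of tubal rank $r$ or for none.

**Remark IV.1.** Suppose that $F$ samples entries and that some entry is missing. The indicator tensor of this entry has tubal rank one and lies in $\ker F$. Adding large multiples of it drives the ratio to $1$. Thus the infimum of (1) is $1$ for all such data, and the NSP fails.

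## V. An Optimal Algorithm

### A. Semidefinite relaxation and rounding

View each slice as a real vector. Let $\mathcal K_r$ be the cone of covariance matrices of $r$-series. It is generated by the matrices $aa^T$, where $a=\operatorname{vec}A$ and $\operatorname{rank}A\le r$. For a convex cone $\mathcal K\supseteq\mathcal K_r$, consider the constraints

$$\Sigma\succeq0,\qquad\operatorname{range}\Sigma\subseteq L(\mathbb U),\qquad\operatorname{Tr}\Sigma=1,\qquad\Sigma_i\in\mathcal K\quad(1\le i\le n_3),\tag{4}$$

where $\Sigma_i$ is the diagonal block of slice $i$. On an $r$-solvable instance, the normalized outer product of a low-rank solution satisfies (4).

> **Algorithm 1: TNPK minimization by Gaussian rounding**
>
> **Input:** an instance, a cone $\mathcal K$, and $\varepsilon\in(0,1)$.
>
> 1. Find $\Sigma$ satisfying (4).
> 2. Draw $O(n^2/\varepsilon^2)$ independent centered Gaussian tensors with transform-domain covariance $\Sigma$. Let $\mathcal Z$ be the one of least ratio.
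> 3. If $F(\mathcal Z)=0$, add a tiny multiple of a feasible tensor to $\mathcal Z$.
>
> **Output:** $\mathcal Z/\alpha$, where $F(\mathcal Z)=\alpha\mathcal T$.

**Lemma V.1 (rounding).** Let $\mathcal Z$ be a nonzero centered Gaussian tensor, let $\lambda=R_{p,k}(\mathbb E\sigma(\mathcal Z))$, and let $\varepsilon\in(0,1)$. Then $\|\mathcal Z\|_{\rm TNPK}<(1+\varepsilon)\lambda$ with probability at least $\varepsilon^2/(4C_2n^2)$.

*Proof.* Put $\Delta=(1+\varepsilon)\lambda\|\mathcal Z\|_{p,k}-\|\mathcal Z\|_*$. Jensen's inequality gives $\mathbb E\Delta\ge\varepsilon\,\mathbb E\|\mathcal Z\|_*$, and (2) gives $\Delta\le2n\|\mathcal Z\|_*$. By Cauchy–Schwarz, $\Pr(\Delta>0)\ge(\mathbb E\Delta)^2/\mathbb E\Delta_+^2$. Now use (3). ∎

*Proof of Theorem IV.1(II).* The trace-one section of $\mathcal K_r$ is a compact convex set of fixed dimension. In the trace-one hyperplane, choose a rational polytope that contains this section in its interior and lies within nuclear-norm distance $\delta$ of it. Let $\mathcal K$ consist of the positive semidefinite matrices in the cone over this polytope. Then (4) is a semidefinite program.

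For positive semidefinite matrices, the Powers–Størmer inequality [19] states that

$$\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_F^2\le\|\Sigma-\tilde\Sigma\|_*.\tag{5}$$

Hence every centered Gaussian matrix $G$ with covariance in $\mathcal K$ can be coupled with an $r$-series $\tilde G$ so that $\mathbb E\|G-\tilde G\|_F^2\le\delta\,\mathbb E\|G\|_F^2$. Since $\|\sigma(A)-\sigma(B)\|_1\le\sqrt n\|A-B\|_F$, inequality (3) gives

$$\|\mathbb E\sigma(G)-\mathbb E\sigma(\tilde G)\|_1\le\sqrt{C_2n\delta}\ \mathbb E\|G\|_*.$$

Sum this over the slices of a Gaussian tensor $\mathcal Z$ with covariance satisfying (4). For small $\delta$, we obtain $R_{p,k}(\mathbb E\sigma(\mathcal Z))\le\Gamma+\varepsilon/2$. Lemma V.1, used with a sufficiently small accuracy, finishes the proof. Finite precision is treated in Section V-C. ∎

### B. A relaxation of polynomial size in $n$

The polytope above need not have polynomial size in $n$, so we use a second cone for large slices. Let $A$ be a real $n\times n$ matrix of indeterminates, let $a=\operatorname{vec}A$, and let $h$ be a power of two. Consider linear functionals $\Lambda$ on forms of degree $2h$ such that

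$$\Lambda(f^2)\ge0,\tag{6}$$

$$\Lambda\big(r\|Q^TA\|_F^2+n^{-1}\|Q\|_F^2\|A\|_F^2-\langle Q,A\rangle^2\big)\ge0\tag{7}$$

for all forms $f$ of degree $h$ and all $n\times n$ matrices $Q$ of forms of degree $h-1$. These are linear matrix inequalities of size $n^{O(h)}$. Define

$$\mathcal K_{r,h}=\big\{\Lambda(\|A\|_F^{2h-2}aa^T):\ \Lambda\text{ satisfies (6) and (7)}\big\}.$$

If $\operatorname{rank}A\le r$, then $(\operatorname{Tr}Q^TA)^2\le r\|Q^TA\|_F^2$. Evaluation at such a matrix therefore satisfies (6) and (7), so $\mathcal K_r\subseteq\mathcal K_{r,h}$. The cones decrease as $h$ grows, because powers of $\|A\|_F^2$ are sums of squares.

**Theorem V.1 (extremality of Gaussian noise).** For all $r,k$ and $\varepsilon>0$, there are $h$ and $n_0$ with the following property. If $n\ge n_0$ and $G$ is a real centered Gaussian $n\times n$ matrix with covariance in $\mathcal K_{r,h}$, then

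$$\frac1n\,\mathbb E\|G\|_*\le\Big(\frac4{3\pi}+\varepsilon\Big)\frac1k\,\mathbb E\|G\|_{(k)}.\tag{8}$$

The proof is in Appendix B. The entries of $G$ may be strongly correlated. Some restriction on the covariance is necessary, as $G=g_1I$ shows.

*Proof of the remaining parts of Theorem IV.2.* Let $\mathbb K=\mathbb R$. Inequality (8) is linear in $\mathbb E\sigma(G)$, so it passes to sums of such vectors. By (2), every such sum has ratio at most $(\frac4{3\pi}+\varepsilon)n/k^{1/p}$. This bounds $\Gamma$. It also bounds $R_{p,k}(\mathbb E\sigma(\mathcal Z))$ for each sample drawn by Algorithm 1 with $\mathcal K=\mathcal K_{r,h}$. Apply Lemma V.1 and adjust $\varepsilon$.

For $\mathbb K=\mathbb C$, replace each slice $A$ by

$$\begin{pmatrix}\operatorname{Re}A&-\operatorname{Im}A\\ \operatorname{Im}A&\operatorname{Re}A\end{pmatrix}.$$

This repeats every singular value twice, so the same argument applies with $(2n,2r,2k)$. ∎

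### C. Complexity

For either cone, (4) has polynomial size and bounded variables. For $\mathcal K_{r,h}$, this holds because (6) and $\Lambda(\|A\|_F^{2h})\le1$ bound the value of every monomial by $1$ in absolute value. The largest constraint violation is a convex function with minimum zero. The ellipsoid method [20] brings it below $2^{-b}$ in time polynomial in $b$ and the input length.

Both cones have a strictly feasible rational point of polynomial bit length. For the first cone this holds by construction. For the second, take $\Lambda$ to be integration over the cube of half-side $1/(20n^2)$ centered at $E_{11}$. On this cube, the argument of $\Lambda$ in (7) is positive wherever $Q\ne0$. Adding a small multiple of the strictly feasible point shows that each computed block is within $2^{-b+\rm poly}$ of $\mathcal K$.

We project the computed $\Sigma$ onto $L(\mathbb U)$ and add a small multiple of the projector to make it positive semidefinite. By (5), all these errors change $\mathbb E\sigma(\mathcal Z)$ by an exponentially small relative amount, for a polynomial choice of $b$. Samples are computed to $b$ bits and projected exactly onto the rational space $L(\mathbb U)$. The output is therefore exactly feasible, and the running time is polynomial.

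Our proof gives no explicit bound on $h$. Algorithm 1 serves to locate the threshold, and we do not propose it as a practical solver.

## VI. Examples

### A. Real $2\times2$ slices

**Proposition VI.1.** For every $p$, we have $\Gamma_{\mathbb R}(2,1,p,1)=\sqrt2$.

*Proof.* For a $1$-series $G$, put

$$a=(G_{11}+G_{22},\,G_{21}-G_{12}),\qquad b=(G_{11}-G_{22},\,G_{21}+G_{12}).$$

Their squared lengths are $\|G\|_F^2\pm2\det G$, so $\{|a|,|b|\}=\{\sigma_1+\sigma_2,\sigma_1-\sigma_2\}$. Since $\mathbb E\det G=\sum_s\det A_s=0$, we may normalize so that $\mathbb E|a|^2=\mathbb E|b|^2=2$. The inequality $\mathbb E\|G\|_*\le\sqrt2\,\mathbb E\|G\|$ is equivalent to

$$\mathbb E\min(|a|,|b|)\ge c\,\mathbb E(|a|+|b|),\qquad c=1-1/\sqrt2.\tag{9}$$

Equality holds for $G=\operatorname{diag}(g_1,g_2)$, where $\mathbb E\|G\|_*=2\mathbb E|g_1|$ and $\mathbb E\|G\|=\sqrt2\,\mathbb E|g_1|$. It remains to prove (9).

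The Gaussian correlation inequality [21] gives $\Pr(|a|\le x,|b|\le x)\ge\Pr(|a|\le x)\Pr(|b|\le x)$. Thus, for given marginals, $\mathbb E\min(|a|,|b|)$ is least when $a$ and $b$ are independent. In that case, polar coordinates give

$$|a|=\rho_1\sqrt u,\quad|b|=\rho_2\sqrt w,\qquad u=1+s\cos\phi,\quad w=1+t\cos\psi.$$

Here $s,t\in[0,1]$, the $\rho_i$ are standard Rayleigh variables, the angles are uniform, and all four variables are independent. Given $u$ and $w$, the minimum is Rayleigh with scale $\sqrt{uw/(u+w)}$. So we must show that

$$\Delta(s,t)=\mathbb E\Big[\sqrt{uw/(u+w)}-c\sqrt u-c\sqrt w\Big]\ge0.$$

Put $z=w/(u+w)$. After averaging over $w$, the second derivative of the bracket in $u\in(0,2]$ is

$$\tfrac14u^{-3/2}\big(c-\mathbb E_w[z^{3/2}(4-3z)]\big).$$

The function $z^{3/2}(4-3z)$ is nonnegative on $[0,1]$. It is at least $0.3$ on $[1/5,1]$ and at least $0.57$ on $[1/3,1]$. Since $\Pr(w\ge1/2)\ge2/3$ and $\Pr(w\ge1)\ge1/2$, its mean is at least $0.57/2+0.3/6>c$. Hence $\Delta$ is concave and even in $s\in[-1,1]$, and likewise in $t$. Therefore $\Delta(s,t)\ge\Delta(1,1)=0$, the last value being that of the diagonal series. ∎

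### B. Local descent from the TNN solution

Let $k<n$, $n_3=2$ and $N\ge1$. Consider the instance whose feasible set is the line

$$\bar X^{(1)}=(1-t)NI,\qquad\bar X^{(2)}=\operatorname{diag}(1-t,\dots,1-t,\,2nNt),\qquad t\in\mathbb R.$$

The point $t=1$ has tubal rank one. The TNN is proportional to $(nN+n-1)|1-t|+2nN|t|$, so its unique minimizer is $t=0$. Near this point,

$$\|\mathcal X\|_{\rm TNPK}=\frac{nN+n-1+2nN|t|/(1-t)}{k^{1/p}(N+1)}.$$

The TNN solution is thus a strict local minimizer of (1), and its ratio tends to $n/k^{1/p}$ as $N\to\infty$. Starting at the TNN solution and stopping at a local minimizer therefore guarantees only the trivial bound.

## VII. Conclusions

Under general linear measurements with a solution of tubal rank at most $r$, the polynomial-time threshold for TNPK minimization at each fixed slice size is $\Gamma$, unless $\mathrm{NP}=\mathrm{RP}$. For fixed $r$ and $k$, it is asymptotically the fraction $4/(3\pi)$ of the trivial bound. With only approximate low rank, it is the trivial bound itself. Any stronger guarantee for (1) must therefore use further assumptions on the instance. We have not evaluated $\Gamma$ when $k$ is proportional to $n$; there our bounds determine it only within a factor $3\pi/4+o(1)$.

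## Appendix A: Proof of Proposition IV.1

We first construct a subspace of block vectors.

**Lemma A.1.** For every $\varepsilon>0$, there are an integer $D$ and a polynomial-time map from 3-CNF formulas to rational subspaces $C\subseteq(\mathbb R^D)^V$, with $V$ finite, that has the following properties.

(i) Some $c\in C$ has every block $c_v$ equal to a probability vector.

(ii) If the formula is satisfiable, some $c\in C$ has every block equal to a standard basis vector.

(iii) Otherwise, every $c\in C$ satisfies $\sum_v\|c_v\|_\infty\le\varepsilon\sum_v\|c_v\|_2$.

*Proof.* By the PCP theorem [22], we may assume that each clause has three distinct variables and that, in the unsatisfiable case, every assignment violates at least a fraction $\eta_0$ of the clauses. Here $\eta_0>0$ is absolute.

**Step 1: one coordinate.** Let $V_0$ be the set of clauses. The *labels* of a clause are its seven satisfying assignments, indexed by $[7]$. Choose $(v,j)\in V_0\times[6]$ uniformly.

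- If $j\le3$, let $u(v,j)$ be the $j$-th variable of $v$, and let $\pi_{v,j}(l)$ be its value under the label $l$.
- If $j>3$, let $u(v,j)$ be a dummy symbol $\bot$, and put $\pi_{v,j}(l)=0$.

For $f:V_0\times[7]\to\mathbb R$, define

$$(Pf)(u,b)=\mathbb E\Big[\sum_{l:\,\pi_{v,j}(l)=b}f(v,l)\ \Big|\ u(v,j)=u\Big],\qquad(Tf)(v)=\sum_lf(v,l).$$

In Steps 1 and 2, $\|\cdot\|$ is the $L_2$ norm that averages over $u$ or $v$ and sums over labels. We claim that there is an absolute $\theta<1$ such that, in the unsatisfiable case,

$$\|Pf\|\le\theta\|Tf\|\qquad\text{for all }f\ge0.\tag{10}$$

Let $P_1$ be defined like $P$, conditionally on $j\le3$. Jensen's inequality gives $\|P_1f\|\le\|T|f|\|$ for every $f$.

Now let $f\ge0$ and $\|Tf\|=1$. Write $f(v,l)=(Tf)(v)\,q(v,l)$, where each $q(v,\cdot)$ is a probability vector. Then

$$\|P_1q\|^2\le\mathbb E_u\max_b(P_1q)(u,b)\le1-\eta_0/3=:\theta_0^2.$$

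Indeed, the maximizing values $b$ form an assignment. Every label of a clause violated by this assignment disagrees with it in at least one of the three variables.

Let $s^2=\operatorname{Var}(Tf)$. Splitting $Tf$ into its mean and the remainder gives $\|P_1f\|\le\theta_0+s$. Hence

$$\|Pf\|^2=\tfrac12(\mathbb E\,Tf)^2+\tfrac12\|P_1f\|^2\le\tfrac12(1-s^2)+\tfrac12\min(1,\theta_0+s)^2.$$

The maximum of the right side over $s\in[0,1]$ is less than $1$, which proves (10).

**Step 2: the product.** Fix integers $t\le M$, to be chosen below. Let $V=V_0^M$, with label set $[7]^M$, and put $D=7^M$. An *edge* $e$ consists of a vertex $v\in V$, a $t$-subset $J\subseteq[M]$, and indices $j_i\in[6]$ for $i\in J$. Its *end* is

$$\big(J,\ (u(v_i,j_i))_{i\in J},\ (v_i)_{i\notin J}\big).$$

The map $\pi_e$ applies $\pi_{v_i,j_i}$ to the coordinates $i\in J$ of a label and leaves the others unchanged. Its fibers have size at most $d=7^t$. For a uniform edge at a fixed vertex, two given distinct labels have the same image with probability at most $t/M$.

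For $x\in\mathbb R^D$, let $\pi_ex$ be the vector of sums of $x$ over the fibers of $\pi_e$. Define

$$C=\{c:\ \pi_ec_v=\pi_{e'}c_{v'}\text{ whenever edges }e\text{ at }v\text{ and }e'\text{ at }v'\text{ have the same end}\}.$$

A satisfying assignment gives (ii). For (i), give each clause the uniform distribution on the four labels that make an odd number of its literals true, and take products. Every variable then has a uniform marginal, so $\pi_ec_v$ depends only on the end of $e$.

Assume from now on that the formula is unsatisfiable. Draw $e$ uniformly, and draw $e'$ uniformly among the edges with the same end. Their vertices $v$ and $v'$ are both uniform. For $f\ge0$ on $V\times[7]^M$,

$$\mathbb E\langle\pi_ef_v,\pi_{e'}f_{v'}\rangle=\mathbb E_J\|P^{\otimes J}f\|^2\le\theta^{2t}\,\mathbb E_J\|T^{\otimes J}f\|^2\le\theta^{2t}\,\mathbb E_v\|f_v\|_1^2.\tag{11}$$

Here the operators act on the coordinates in $J$. The first inequality applies (10) one coordinate at a time, which is allowed because $P$ and $T$ preserve nonnegativity.

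**Step 3: decoding at one scale.** Let $c\in C$, and put $a_v=\|c_v\|_\infty$, $b_v=\|c_v\|_2$ and $K=4/\varepsilon$. Fix $\tau>0$, and call $v$ *tame* if $b_v\le K\tau$. For tame $v$, define

$$I_v=\{l:|c_v(l)|\ge\tau/2\},\qquad N_v=\{l:|c_v(l)|\ge\tau/(4d)\}.$$

For other $v$, let both sets be empty. Then $|I_v|\le4K^2$ and $|N_v|\le16d^2K^2$. Call $e$ *bad* if $\pi_e$ is not injective on $N_v$. A union bound gives

$$\Pr(e\text{ is bad})\le\zeta\Pr\big(a_v\ge\tau/(4d)\big),\qquad\zeta=256d^4K^4t/M.$$

Suppose that $a_v\ge\tau$, that $v$ and $v'$ are tame, and that neither $e$ nor $e'$ is bad. Choose $l$ with $|c_v(l)|\ge\tau$. The other labels in its fiber lie outside $N_v$, so they contribute at most $\tau/4$. The coordinate $\pi_e(l)$ of $\pi_ec_v=\pi_{e'}c_{v'}$ therefore has modulus at least $3\tau/4$.

The corresponding fiber at $v'$ contains at most one label of $N_{v'}$, and its other labels contribute at most $\tau/4$. Hence it contains a label of $I_{v'}$. So $\pi_e(I_v)$ meets $\pi_{e'}(I_{v'})$.

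By (11), applied to the indicators of the sets $I_v$, such a meeting has probability at most $16K^4\theta^{2t}\Pr(a_v\ge\tau/2)$. We conclude that

$$\Pr(a_v\ge\tau)\le2\Pr(b_v>K\tau)+2\zeta\Pr\Big(a_v\ge\frac\tau{4d}\Big)+16K^4\theta^{2t}\Pr\Big(a_v\ge\frac\tau2\Big).$$

**Step 4: all scales.** Integrating over $\tau\in(0,\infty)$ gives

$$\mathbb Ea_v\le\frac2K\,\mathbb Eb_v+(8d\zeta+32K^4\theta^{2t})\,\mathbb Ea_v.$$

Choose $t$ so that $32K^4\theta^{2t}\le1/4$, and then $M$ so that $8d\zeta\le1/4$. This gives $\mathbb Ea_v\le\varepsilon\,\mathbb Eb_v$, which is (iii). Both $t$ and $M$ depend only on $\varepsilon$, so the construction takes polynomial time. ∎

*Proof of Proposition IV.1.* Take $C$ from Lemma A.1, with an accuracy $\varepsilon'$ chosen below. For $c\in C$, form one transform-domain slice for each vertex $v$, each index $a$, and each $y=(\xi_l,s_l)_{l\le D}\in(\{\pm1\}\times[m])^D$:

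$$\bar X^{(v,a,y)}=\sum_{l=1}^Dc_v(l)\,\xi_l\,A_{a,s_l}.$$

For the DFT, put a zero slice first and append the conjugate slices in reverse order. In either case this defines a real tensor $\mathcal X(c)$ with polynomially many slices.

For uniform $y$,

$$\mathbb E_y\|\bar X^{(v,a,y)}\|_F^2=\|c_v\|_2^2\,\mathbb E\|G_a\|_F^2/m.\tag{12}$$

So the linear map $c\mapsto\mathcal X(c)$ is injective. Fix $v_0\in V$, and take the feasible set to be

$$\Big\{\mathcal X(c):\ c\in C,\ \sum_lc_{v_0}(l)=1\Big\}.$$

By (i) and injectivity, this is a nonempty affine space that avoids zero and spans $\mathcal X(C)$. Gaussian elimination yields rational equations for it.

If the formula is satisfiable, take $c$ from (ii). The slices $\bar X^{(v,a,y)}$ are then the matrices $\pm A_{a,s}$, with each pair $(a,s)$ occurring equally often. This proves (I).

For (II), define

$$\psi(x)=\sum_a\mathbb E_y\,\sigma\Big(\sum_lx(l)\xi_lA_{a,s_l}\Big)$$

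for vectors $x$ of any length. Then $\sigma(\mathcal X(c))$ is a positive multiple of $\sum_v\psi(c_v)$. By (12), $\psi$ is bounded on unit vectors, uniformly in the length.

Along any sequence of unit vectors with $\|x\|_\infty\to0$, Lindeberg's theorem shows that the inner sum converges in law to $G_a/\sqrt m$. Its second moments are bounded, so $\psi(x)\to\gamma/\sqrt m$. Consequently, for every $\delta>0$ there is a constant $B_\delta$, independent of the length of $x$, such that

$$\big\|\psi(x)-\|x\|_2\,\gamma/\sqrt m\big\|_1\le\delta\|x\|_2+B_\delta\|x\|_\infty.$$

Summing over $v$ and using (iii), we get for every nonzero $c\in C$

$$\Big\|\frac{\sum_v\psi(c_v)}{\sum_v\|c_v\|_2}-\frac\gamma{\sqrt m}\Big\|_1\le\delta+B_\delta\varepsilon'.$$

Choosing first $\delta$ and then $\varepsilon'$ small enough proves (II). ∎

## Appendix B: Proof of Theorem V.1

We need three lemmas. The first uses the rank constraint to bound the covariance.

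**Lemma B.1.** Let $G$ be a nonzero centered Gaussian matrix with covariance $\Sigma\in\mathcal K_{r,h}$, and suppose that $\|\mathbb EGG^T\|\le\rho$. Then

$$\frac{\|\Sigma\|_F^2}n\le(r+1)\rho\left(\frac{\mathbb E\operatorname{tr}(GG^T)^h}{(2h-1)!!}\right)^{1/h}.$$

*Proof.* Let $\Lambda$ represent $\Sigma$. Put $w=a^T\Sigma a$ and $x_j=\Lambda(\|A\|_F^{2h-2j}w^j)$. Then $x_0=\operatorname{Tr}\Sigma\le n\rho$ and $x_1=\|\Sigma\|_F^2$. By (6) and Cauchy–Schwarz, $x_j^2\le x_0x_{2j}$ whenever $2j\le h$. Iterating gives

$$x_1\le x_0^{1-1/h}x_h^{1/h}.\tag{13}$$

Fix a value of $G$, and define

$$B=rGG^T+n^{-1}\|G\|_F^2I,\qquad z=\langle G,A\rangle^2,\qquad y_j=\operatorname{Tr}(A^TB^jA).$$

The forms $z$ and $y_j$ are sums of squares. So $y_1^h-z^h$ equals $y_1-z$ times a sum of squares $\sum_if_i^2$. Applying (7) with $Q=f_iG$ gives $\Lambda(z^h)\le\Lambda(y_1^h)$.

By Lagrange's identity, $y_0y_{2j}-y_j^2$ is a sum of squares. Also,

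$$y_0^{2j-1}y_{2j}-y_1^{2j}=y_0^{2j-2}(y_0y_{2j}-y_j^2)+(y_0^{j-1}y_j-y_1^j)(y_0^{j-1}y_j+y_1^j).$$

By induction over powers of two, $y_0^{h-1}y_h-y_1^h$ is a sum of squares. Since $\Lambda(\|A\|_F^{2h-2}AA^T)=\mathbb EGG^T$, we obtain

$$\Lambda(z^h)\le\Lambda(y_0^{h-1}y_h)\le\rho\operatorname{Tr}B^h\le\rho(r+1)^h\operatorname{Tr}(GG^T)^h.$$

The last step is the triangle inequality for the Schatten $h$-norm. Now average over $G$, use the polynomial identity $\mathbb Ez^h=(2h-1)!!\,w^h$, and substitute into (13). ∎

For real symmetric matrices $H_s$, the *free model* of $H=\sum_sg_sH_s$ is

$$S=\sum_sH_s\otimes(\lambda_s+\lambda_s^*).$$

Here the $\lambda_s$ are the left creation operators on the full Fock space, so that $\lambda_s^*\lambda_t=\delta_{st}$ and $\lambda_s^*\Omega=0$ for the vacuum $\Omega$. Let $\tau$ be the product of $\operatorname{tr}$ and the vacuum state. It is a trace on the algebra generated by the matrices and the operators $\lambda_s+\lambda_s^*$. Put $\eta(Z)=\sum_sH_sZH_s$. We use the following published facts.

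- By [14, Lemma 2.5], $\|\eta(I)\|^{1/2}\le\|S\|\le2\|\eta(I)\|^{1/2}$.
- By [14, Theorem 2.7], for every integer $j\ge1$,
$$\big|(\mathbb E\operatorname{tr}H^{2j})^{1/(2j)}-\tau(S^{2j})^{1/(2j)}\big|\le2j^{3/4}\big(\|\operatorname{Cov}H\|\,\|\mathbb EH^2\|\big)^{1/4}.\tag{14}$$
- For $\operatorname{Im}z>0$, let $\mathsf G(z)$ be the matrix obtained by applying the vacuum state entrywise to $(z-S)^{-1}$. It satisfies the Dyson equation $\mathsf G(z)^{-1}+\eta(\mathsf G(z))=zI$ [23].

**Lemma B.2.** Suppose that a sequence of free models has bounded norms, and that their spectral laws converge weakly to a measure $\mu$ supported in $[-1,1]$. Then $\int x^2\,d\mu\le1/4$.

*Proof.* Put $\alpha_j=\operatorname{tr}\eta^j(I)$. Then $\alpha_1=\tau(S^2)\to\beta:=\int x^2d\mu$, and we may assume that $\beta>0$. Fix an even integer $J$. The map $\eta$ is self-adjoint for the normalized trace inner product, so Jensen's inequality gives $\alpha_J\ge\alpha_1^J$. Also, $\alpha_{j+1}\le\|\eta(I)\|\alpha_j$. Hence $\alpha_0,\dots,\alpha_J$ are eventually bounded away from zero.

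Let $U=\sum_sH_s\otimes\lambda_s$, and let $\omega=I\otimes\Omega$, where matrices carry the normalized trace inner product. Then $S=U+U^*$, $U^*U=\eta(I)$ and $U^*\omega=0$. Define

$$W_0=1,\qquad W_1=S,\qquad W_{j+1}=SW_j-\eta(I)W_{j-1}.$$

By induction, $W_j\omega=U^j\omega$. These vectors are mutually orthogonal and have squared lengths $\alpha_j$.

The operator $\Psi=\sum_{j=0}^JW_j/\sqrt{\alpha_j}$ has bounded norm along the sequence, and $\tau(\Psi^*\Psi)=J+1$. By the arithmetic–geometric mean inequality,

$$\tau(\Psi^*S\Psi)=2\sum_{j=0}^{J-1}\sqrt{\alpha_{j+1}/\alpha_j}\ge2J\alpha_J^{1/(2J)}\ge2J\sqrt{\alpha_1}.$$

Since $\tau$ is a trace, we also have

$$\tau(\Psi^*S\Psi)\le J+1+\|\Psi\|^2\,\tau((S-1)_+)=J+1+o(1).$$

Thus $2\sqrt\beta\le(J+1)/J$. Let $J\to\infty$. ∎

**Lemma B.3.** Every free model satisfies $\tau|S|\le\frac8{3\pi}\,\tau(S^2)^{1/2}$.

*Proof.* For $y>0$, let $M(y)\succ0$ be obtained by applying the vacuum state entrywise to $y(y^2+S^2)^{-1}$. Odd functions of $S$ have zero vacuum expectation, so $\mathsf G(iy)=-iM(y)$. The Dyson equation becomes $M^{-1}=yI+\eta(M)$. This says that $M(y)$ is a critical point of

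$$\Phi_y(Z)=\operatorname{tr}\big(-2\log(yZ)+2yZ+Z\eta(Z)\big)-2,\qquad Z\succ0.$$

It follows that

$$\Phi_y(M(y))=\tau\log(1+S^2/y^2).\tag{15}$$

Indeed, both sides have derivative $2\operatorname{tr}M(y)-2/y$, and both vanish as $y\to\infty$.

Work in an eigenbasis of $M(y)$, and restrict $\Phi_y$ to matrices $Z=\operatorname{diag}(e^{x_i})$. The restriction is convex in $x$, because

$$\operatorname{Tr}(Z\eta(Z))=\sum_{s,i,j}|(H_s)_{ij}|^2e^{x_i+x_j}.$$

So $M(y)$ minimizes the restriction. In particular,

$$\Phi_y(M(y))\le\min_{z>0}\Phi_y(zI)=\min_{z>0}\big(-2\log(yz)+2yz+\tau(S^2)z^2-2\big).$$

Let $\nu$ be the semicircle law of variance $\tau(S^2)$. By (15) and convexity in dimension one, the last minimum equals $\int\log(1+x^2/y^2)\,d\nu$. Integrate over $y$, using $\int_0^\infty\log(1+x^2/y^2)\,dy=\pi|x|$. This gives

$$\tau|S|\le\int|x|\,d\nu=\frac8{3\pi}\,\tau(S^2)^{1/2}.\qquad∎$$

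*Proof of Theorem V.1.* Suppose that the theorem fails for some $r,k,\varepsilon$. Then there is a sequence of centered Gaussian matrices $G$, with $n\to\infty$ and covariances $\Sigma\in\mathcal K_{r,h_n}$ for some $h_n\to\infty$, such that

$$\frac1k\,\mathbb E\|G\|_{(k)}=1,\qquad\frac1n\,\mathbb E\|G\|_*>\frac4{3\pi}+\varepsilon.\tag{16}$$

**Step 1: moments.** Since $\mathbb E\|G\|\le k$, inequality (3) bounds every moment of $\|G\|$ along the sequence. Let $\rho=\sup\mathbb E\|G\|^2$. Write $\|A\|_F^{2h_n-2}=\sum_if_i^2$, and apply (7) with $Q=f_iZ$ for a constant matrix $Z$. This gives

$$\mathbb E\langle Z,G\rangle^2\le r\,\mathbb E\|Z^TG\|_F^2+n^{-1}\|Z\|_F^2\operatorname{Tr}\Sigma\le(r+1)\rho\|Z\|_F^2.$$

Hence $\|\Sigma\|\le(r+1)\rho$.

Let $K=\lceil\sqrt n\rceil$ and $\xi=\|G\|_{(K)}/K$. Once $K\ge k$, we have $\mathbb E\xi\le1$. The Gaussian Poincaré inequality gives $\operatorname{Var}\xi\le\|\Sigma\|/K\to0$. As $\xi\le\|G\|$ has bounded moments, $\limsup\mathbb E\xi^{2j}\le1$ for each $j$. All but the $K$ largest singular values are at most $\xi$. Therefore

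$$\limsup\mathbb E\operatorname{tr}(GG^T)^j\le\limsup\Big(\frac Kn\,\mathbb E\|G\|^{2j}+\mathbb E\xi^{2j}\Big)\le1.\tag{17}$$

**Step 2: covariance.** Put $\delta^2=\|\Sigma\|_F^2/n$. For each fixed power of two $h$, we eventually have $\Sigma\in\mathcal K_{r,h}$. Lemma B.1 and (17) give

$$\limsup\delta^2\le(r+1)\rho\,((2h-1)!!)^{-1/h}.$$

The right side tends to zero as $h\to\infty$, so $\delta\to0$.

Split $G=G'+G''$ into independent parts, where $G''$ collects the eigendirections of $\Sigma$ with eigenvalue above $\delta$. Then $\mathbb E\|G''\|_F^2\le\|\Sigma\|_F^2/\delta=n\delta$, and so

$$n^{-1}\,\mathbb E\|G''\|_*\le\sqrt\delta\to0.\tag{18}$$

**Step 3: the free model.** Let

$$H=\begin{pmatrix}0&G'\\G'^T&0\end{pmatrix},$$

and let $S$ be its free model. We have $\|\mathbb EH^2\|\le\rho$, $\|S\|\le2\sqrt\rho$ and $\|\operatorname{Cov}H\|\le2\delta$. Pass to a subsequence along which the spectral law of $S$ converges to some $\mu$.

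By (14), the even expected moments of $H$ converge to those of $\mu$. The odd moments vanish for both. By Jensen's inequality, (17) holds for $G'$ as well. So all even moments of $\mu$ are at most $1$, and $\mu$ is supported in $[-1,1]$.

By the method of moments, $\mathbb E\operatorname{tr}|H|\to\int|x|\,d\mu$. Combining this with (18) and Lemmas B.3 and B.2, we obtain

$$\lim\frac1n\,\mathbb E\|G\|_*=\int|x|\,d\mu\le\frac8{3\pi}\Big(\int x^2\,d\mu\Big)^{1/2}\le\frac4{3\pi}.$$

This contradicts (16). ∎
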